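# Dual Pricing in Semi-infinite Linear Programming: A Finite-Dimensional Criterion and the Largest Solid Constraint Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual pricing property of Basu, Martin, and Ryan asks that optimal dual solutions give the exact effect of small changes in the right hand side of a semi-infinite linear program. Zhang characterized it on a space $W$, for right hand sides in $W$, by an identity that must be checked for every perturbation. We give a criterion in terms of the unperturbed program. For every program with finite optimal value, dual pricing holds on the smallest order-convex constraint space (which is $W$ in Zhang's setting) if and only if an explicit finite-dimensional set is closed. On this space a single perturbation decides the property, and the pricing radius is then uniform. The same criterion applies to the smallest solid constraint space under a Slater-type condition, which cannot be omitted. Two further results need no constraint qualification. If dual pricing holds on some solid space, then there is a largest such space, and we identify it. If $c_0$, $\ell_r$ ($r<\infty$), or $\mathbb R^I$ contains the data, then dual pricing holds there exactly when one finite subsystem determines the optimal value under all small relaxations.

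**Keywords.** Semi-infinite programming; Dual pricing property; Strict complementarity; Constraint space.

## 1 Introduction

Basu, Martin, and Ryan [1] observed that sensitivity analysis in semi-infinite programming depends on the space from which perturbations are drawn. They proved strong duality and dual pricing on the span of the data, and set the goal of extending these properties to the largest possible space. Their conditions for such extensions are sufficient ones, stated through Fourier-Motzkin elimination. Zhang [8] recovered their results directly, introduced a space $W$ on which strong duality holds, and gave a necessary and sufficient condition for dual pricing on $W$. Earlier sufficient conditions for linear dependence of the optimal value on a perturbation appear in Goberna et al. [5].

We fix a vector $c\in\mathbb R^n$ and functions $a^1,\dots,a^n,b\in\mathbb R^I$, and write $Ax=\sum_k x_ka^k$ and $a(i)=(a^1(i),\dots,a^n(i))$. Inequalities between functions are pointwise. For $y\in\mathbb R^I$ consider

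$$(SILP(y))\qquad OV(y)=\inf\{c^Tx \mid Ax\ge y\}.$$

Throughout, **$v=OV(b)$ is assumed to be finite**. The function $OV$ is convex, nondecreasing and positively homogeneous. It satisfies $OV(0)=0$ and $OV(y+Ax)=OV(y)+c^Tx$.

A *constraint space* is a subspace $Y\subseteq\mathbb R^I$ containing $U=\operatorname{span}(a^1,\dots,a^n,b)$. Its cone of nonnegative elements is denoted by $Y_+$. A *dual solution* on $Y$ is a linear functional $\psi$ that is nonnegative on $Y_+$ and satisfies $\psi(Ax)=c^Tx$ for all $x$. Weak duality gives $\psi\le OV$ on $Y$. We call $\psi$ *optimal* if $\psi(b)=v$. *Strong duality* means that such a $\psi$ exists.

**Definition 1** *Dual pricing holds on $Y$ if, for each $d\in Y$ with $(SILP(b+d))$ feasible, there are an optimal $\psi$ on $Y$ and $\hat\epsilon>0$ such that $OV(b+\epsilon d)=v+\epsilon\psi(d)$ for $0\le\epsilon\le\hat\epsilon$.*

By restriction of functionals, dual pricing passes to smaller constraint spaces.

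**Definition 2** *A subspace $Y$ is* solid *if $|y'|\le|y|$ and $y\in Y$ imply $y'\in Y$. It is* order-convex *if $y_1\le y\le y_2$ and $y_1,y_2\in Y$ imply $y\in Y$.*

Solid spaces, such as $c_0$, $\ell_r$, $\ell_\infty$ and $\mathbb R^I$, are order-convex. The smallest order-convex constraint space is

$$\widehat W=\{y\mid u_1\le y\le u_2\text{ for some }u_1,u_2\in U\}.$$

Zhang's space $W$ consists of the $y$ for which $OV(y)$ and $OV(-y)$ are finite. Since $OV(0)=0$, these are the functions lying between two elements of the range of $A$. Hence $W\subseteq\widehat W$, with equality when $b\in W$.

The main theorem of [8] (Theorem 6 there) assumes $b\in W$. It says that dual pricing holds on $W$ exactly when, for every $d\in W$ and all sufficiently small $\epsilon>0$,

$$OV(\alpha b+\beta(b+\epsilon d))=\alpha OV(b)+\beta OV(b+\epsilon d)\quad\text{for all }\alpha,\beta\ge0.$$

To apply it one must already know the optimal values in every direction. We improve on it as follows.

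- Theorem 2 removes the assumption $b\in W$ and replaces this family of identities by the closedness of one finite-dimensional set. It also provides a single test perturbation and a uniform pricing radius. It follows from Theorem 1, which treats the smallest solid space under a Slater-type condition.
- Theorem 3 finds the largest solid space with dual pricing, whenever some solid space has the property. This settles the extension problem of [1] for dual pricing within the class of solid spaces.
- Theorem 4 characterizes dual pricing on $c_0$, $\ell_r$ ($r<\infty$) and $\mathbb R^I$.

We begin by showing that only relaxations of the constraints matter.

**Lemma 1** *Dual pricing holds on $Y$ if and only if, for each $g\in Y_+$, there are an optimal $\psi$ on $Y$ and $t>0$ with $OV(b-tg)=v-t\psi(g)$.*

*Proof:* For necessity take $d=-g$. Conversely, let $Ax\ge b+d$ and put $g=Ax-b-d\in Y_+$. Take $\psi$ and $t$ as in the statement. Convexity and weak duality give $OV(b-sg)=\psi(b-sg)$ for $0\le s\le t$. Since

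$$b+\epsilon d=\epsilon Ax+(1-\epsilon)\Big(b-\frac{\epsilon}{1-\epsilon}g\Big),$$

we obtain $OV(b+\epsilon d)=\psi(b+\epsilon d)$ for all small $\epsilon\ge0$. □

Let $(w_j)_{j\in\Lambda}$ be a family in $\mathbb R^m$. A *representation* of $w$ is a finitely supported $\theta\ge0$ with $\sum\theta_jw_j=w$. It *uses* $j$ if $\theta_j>0$. The vectors having a representation form $\operatorname{cone}\{w_j\}$, with $\operatorname{cone}\emptyset=\{0\}$. The next lemma collects standard facts.

**Lemma 2** *Suppose that $w$ has a representation. Let $\Lambda'$ be the set of indices used by some representation of $w$, and let $V=\operatorname{span}\{w_j\mid j\in\Lambda'\}$.*

*(a) Some representation of $w$ uses vectors that span $V$. The cone $C=\operatorname{cone}\{w_j\mid j\in\Lambda'\}$ is a neighborhood of $w$ in $V$, and $\Lambda'=\{j\mid w_j\in V\}$.*

*(b) Let $\gamma_j\in\mathbb R$, and suppose that the supremum $\omega$ of $\sum\theta_j\gamma_j$ over the representations of $w$ is finite. Then some $u\in V$ satisfies $u^Tw=\omega$ and $u^Tw_j\ge\gamma_j$ for all $j\in\Lambda'$.*

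*Proof:* (a) Average finitely many representations whose used vectors together span $V$. Small changes of the resulting positive weights represent a neighborhood of $w$ in $V$. If $w_j\in V$, then $w-\epsilon w_j$ has a representation for small $\epsilon>0$, so $j\in\Lambda'$.

(b) For $w'\in C$, let $\Phi(w')$ be the corresponding supremum over representations supported in $\Lambda'$. The function $\Phi$ is concave, positively homogeneous and nowhere $-\infty$ on $C$. It is finite at the relative interior point $w$, and hence on all of $C$. It therefore has a supergradient $u\in V$ at $w$ [7, Theorem 23.4]. Homogeneity gives $u^Tw=\omega$ and $u^Tw_j\ge\Phi(w_j)\ge\gamma_j$. □

## 2 The smallest solid and order-convex constraint spaces

Fix a *weight* $e$, that is, a function lying between two positive multiples of $\sum_k|a^k|+|b|$. The smallest solid constraint space is

$$E=\{y\mid |y|\le\lambda e\text{ for some }\lambda\ge 0\}.$$

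A constraint with $e(i)=0$ reads $0\ge0$, and relaxing it has no effect. By Lemma 1, such constraints may be deleted when the constraint space is solid. We do so, and assume $e>0$.

Normalizing the rows and taking their closure is a classical device; see Charnes et al. [2]. Put

$$q(i)=\frac{(a(i),b(i))}{e(i)},\qquad \Gamma=\overline{q(I)}\subset\mathbb R^{n+1},\qquad z=(c,v).$$

The set $\Gamma$ is compact. For $p=(\alpha_p,\beta_p)\in\Gamma$, the *slack* of $x$ at $p$ is $s_x(p)=\alpha_p^Tx-\beta_p$.

Representations of $c$ refer to the family $(\alpha_p)_{p\in\Gamma}$, and representations of $z$ to the family $(p)_{p\in\Gamma}$. A *basis* is a representation of $z$ whose used points are linearly independent. We define

- $\Gamma_0$, the set of points used by some representation of $c$;
- $T$, the set of points used by some representation of $z$;
- $B$, the set of points used by some basis.

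Then $B\subseteq T\subseteq\Gamma_0$. The sets $T$ and $\Gamma_0$ are compact by Lemma 2(a).

For $g\in\mathbb R^I$ and $p\in\Gamma$, let

$$\underline g(p)=\sup_{\eta>0}\ \inf\{g(i)/e(i)\mid |q(i)-p|<\eta\}.$$

This function is lower semicontinuous. It equals $f$ when $g=e\cdot(f\circ q)$ with $f$ continuous on $\Gamma$. For $g\in E$, the system $Ax\ge b-g$ is equivalent to $s_x+\underline g\ge0$ on $\Gamma$. Consequently,

$$OV(b-g)\ge\sum_p\theta_p\big(\beta_p-\underline g(p)\big)\quad\text{for }g\in E\text{ and every representation }\theta\text{ of }c. \tag{1}$$

We say that $y$ is *bounded at* $p$ if $y/e$ is bounded on $\{i\mid |q(i)-p|<\eta\}$ for some $\eta>0$.

**Lemma 3** *(a) Let $\theta$ represent $z$, and let $Y$ be a constraint space whose elements are bounded at every point used by $\theta$. For each $g\in Y$ there is an optimal $\psi$ on $Y$ with $\psi(g)=\sum\theta_p\underline g(p)$.*

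*(b) If $\psi$ is optimal on $E$ and $g\in E_+$, then some basis $\theta$ satisfies $\sum\theta_p\underline g(p)\le\psi(g)$.*

*Proof:* (a) For each used $p$, choose indices $i_p^k$, not necessarily distinct, with $q(i_p^k)\to p$ and $(g/e)(i_p^k)\to\underline g(p)$. Define $\psi(y)=\sum_p\theta_p\lim_k(y/e)(i_p^k)$, taking limits along a fixed free ultrafilter on $\mathbb N$. The sequences are bounded, so $\psi$ is a positive linear functional with the required values.

(b) If $\psi(e)=0$, then $\psi=0$ and $z=0$, and we take $\theta=0$. Otherwise, let $G$ be the closure of $\{(q(i),g(i)/e(i))\mid i\in I\}$. By positivity of $\psi$, every affine function that is nonnegative on $G$ is nonnegative at $(z,\psi(g))/\psi(e)$. This point therefore lies in the compact set $\operatorname{conv}G$.

Each $(p,r)\in G$ has $r\ge\underline g(p)$, so we obtain a representation of $z$ with $\sum\theta_p\underline g(p)\le\psi(g)$. Minimize this nonnegative sum over the representations supported in the same finite set. A vertex solution of this linear program is a basis. □

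We will use the following weak form of the Slater condition.

**(S)** *There is a feasible $x^\circ$ such that every point of $Z=\{p\in\Gamma\mid s_{x^\circ}(p)=0\}$ is isolated in $\Gamma$.*

The set $Z$ is then finite. Condition (S) holds if $I$ is finite, and also if $Ax-b\ge\gamma e$ for some $x$ and some $\gamma>0$. We write $\sigma=Ax^\circ-b$.

**Lemma 4** *Assume (S). If $g\in E$ and $g\ge-\tau\sigma$ for some $\tau\in[0,1)$, then some representation of $c$ gives equality in (1). In particular, $z$ has a representation.*

*Proof:* Let $|g|\le\lambda e$, and put

$$C=\{(\alpha_p,\beta_p-r)\mid p\in\Gamma\setminus Z,\ \underline g(p)\le r\le\lambda\}\cup\{(0,-1)\},$$
$$C'=\{(\alpha_p,\beta_p-\underline g(p))\mid p\in Z\}.$$

The set $C$ is compact and $C'$ is finite. Since $\underline g\ge-\tau s_{x^\circ}$, the linear function $\alpha^Tx^\circ-\beta$ is positive on $C$ and nonnegative on $C'$. Along any convergent sequence in $K=\operatorname{cone}(C\cup C')$, the total weight placed on $C$ is therefore bounded. As $\operatorname{conv}C$ is compact and $\operatorname{cone}C'$ is closed, $K$ is closed.

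The generalized Farkas lemma [4, Chapter 3] states that if a consistent system $\alpha_j^Tx\ge\beta_j$ implies $c^Tx\ge\omega$, then $(c,\omega)$ lies in the closed convex cone generated by the $(\alpha_j,\beta_j)$ and $(0,-1)$. Hence $(c,OV(b-g))\in K$ whenever $OV(b-g)$ is finite. This gives a representation of $c$ satisfying the reverse of (1), and thus equality.

The argument applies to $g=0$, so $z$ and $c$ have representations. Then (1) and the feasibility of $x^\circ$ show that $OV(b-g)$ is finite for every $g$ in the statement. □

Let $\rho(p)=\min\{1,\operatorname{dist}(p,T)\}$, with $\rho=1$ if $T$ is empty. Under (S), the *test perturbation* is

$$d^*=e\cdot(f\circ q),\qquad\text{where } f=\min\{s_{x^\circ},\sqrt\rho\}.$$

Since $0\le d^*\le\sigma$, the program $(SILP(b+d^*))$ is feasible.

**Theorem 1** *Under (S), the following are equivalent.*

*(i) Dual pricing holds on $E$.*

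*(ii) Dual pricing holds on $U+\mathbb Rd^*$.*

*(iii) $OV(b+\epsilon d^*)=v$ for some $\epsilon>0$.*

*(iv) The set $\Gamma_0\setminus T$ is closed.*

*(v) There are $x^*\in\mathbb R^n$ and $\gamma>0$ such that $c^Tx^*=v$, $s_{x^*}=0$ on $T$, and $s_{x^*}\ge\gamma$ on $\Gamma_0\setminus T$.*

*(vi) There is $\delta>0$ such that, whenever $0\le g\le\delta e$,*
$$OV(b-g)=v-\min\{\psi(g)\mid\psi\text{ optimal on }E\}.$$

*Proof:* (i) ⇒ (ii) follows by restriction.

(ii) ⇒ (iii). Choose $0<\epsilon<1/2$ so that $t\mapsto OV(b+td^*)$ is affine on $[0,2\epsilon]$. Lemma 4 gives a representation $\theta$ of $c$ with $OV(b+\epsilon d^*)=\sum\theta_p(\beta_p+\epsilon f(p))$. By (1), the affine function $t\mapsto\sum\theta_p(\beta_p+tf(p))$ lies below $OV(b+td^*)$. The two functions agree at the midpoint of $[0,2\epsilon]$, so they agree on the whole interval. Taking $t=0$ shows that $\theta$ represents $z$. It therefore uses only points of $T$, where $f=0$, and (iii) follows.

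(iii) ⇒ (iv). If $T$ is empty, then $\Gamma_0\setminus T=\Gamma_0$ is closed, so assume $T\neq\emptyset$. By (1) and Lemma 2(b), there is $x$ with

$$c^Tx\le v,\qquad s_x\ge\epsilon f\ \text{ on }\Gamma_0.$$

For any representation $\theta$ of $z$ we have $\sum\theta_ps_x(p)=c^Tx-v\le0$. Hence $s_x=0$ on $T$. Since $s_x$ is linear in $p$, there is a constant $\kappa$ with

$$\epsilon f(p)\le\kappa\operatorname{dist}(p,T)\quad\text{for }p\in\Gamma_0. \tag{2}$$

If (iv) fails, some sequence $p_k\in\Gamma_0\setminus T$ converges to a point $p\in T$. This point is not isolated in $\Gamma$, so $s_{x^\circ}(p)>0$. Thus $f(p_k)=\sqrt{\operatorname{dist}(p_k,T)}$ for large $k$. These distances are positive and tend to zero, contradicting (2).

(iv) ⇒ (v). Let $H=\operatorname{span}T$ and $P=(\Gamma_0\setminus T)\cup\{(0,-1)\}$. The set $P$ is compact. We claim that $\operatorname{conv}P$ does not meet $H$.

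Suppose that $h\in H$ is a convex combination of points of $P$, with weight $\lambda_0$ on the added point $(0,-1)$. By Lemmas 4 and 2(a), $z-\epsilon h\in\operatorname{cone}T$ for some $\epsilon>0$. Writing $z=(z-\epsilon h)+\epsilon h$ gives a representation $\theta$ of $c$ with $\sum\theta_p\beta_p=v+\epsilon\lambda_0$. By (1), $\lambda_0=0$. Then $\theta$ represents $z$ and uses a point outside $T$, which is impossible.

By strict separation, some linear function $\alpha^Tx-\tau\beta$ vanishes on $H$ and has a positive minimum on $P$. Evaluating it at $(0,-1)$ gives $\tau>0$. Since $z\in H$, the point $x^*=x/\tau$ satisfies (v).

(v) ⇒ (vi). By (v), every representation of $c$ supported in $T$ represents $z$. Let $0\le g\le\delta e$, with $\delta$ still to be chosen. Apply Lemma 2(b) to the family $(\alpha_p)_{p\in T}$, all of whose members are used by representations of $c$. We obtain $u\in V=\operatorname{span}\{\alpha_p\mid p\in T\}$ with

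$$\alpha_p^Tu\ge-\underline g(p)\ \ (p\in T),\qquad c^Tu=\sup\Big\{-\sum\theta_p\underline g(p)\ \Big|\ \theta\text{ represents }z\Big\}\le0. \tag{3}$$

Fix a representation $\vartheta$ of $c$ on $T$ whose used vectors span $V$. On its support $\alpha_p^Tu\ge-\delta$, while $\sum\vartheta_p\alpha_p^Tu\le0$. Each of these finitely many numbers $|\alpha_p^Tu|$ is thus at most a fixed multiple of $\delta$. Therefore $|u|\le\kappa'\delta$, with $\kappa'$ independent of $g$ and $\delta$.

Choose $\delta$ so that $\kappa'\delta|\alpha_p|<\gamma$ on $\Gamma$. Then $x=x^*+u$ satisfies

$$s_x+\underline g\ge0\ \text{ on }T,\qquad s_x+\underline g>0\ \text{ on }\Gamma_0\setminus T.$$

By (1) and (3), $OV(b-g)\ge c^Tx$. The representation $\theta$ from Lemma 4 is supported in $\Gamma_0$ and satisfies

$$OV(b-g)=c^Tx-\sum\theta_p\big(s_x(p)+\underline g(p)\big).$$

It follows that $\theta$ uses only points of $T$. Hence it represents $z$, and $OV(b-g)=v-\sum\theta_p\underline g(p)$. Lemma 3(a) gives an optimal $\psi$ with $OV(b-g)=v-\psi(g)$. By weak duality, this $\psi$ attains the minimum in (vi).

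(vi) ⇒ (i) follows from Lemma 1. □

**Remark 1** Condition (v) is a uniform version of the strict complementarity of Goldman and Tucker [6]. It involves only $\Gamma_0$, which is the usual restriction to the smallest face containing $c$. Thus $x^*$ need not be feasible, and the primal need not be solvable. When $OV(y)=\sup y$ and $b$ is bounded, the criterion says that $\sup b$ is isolated in the closure of the range of $b$. A similar isolation condition describes the points of strong subdifferentiability of a $C^*$-norm [3].

**Corollary 1** *Let $I$ be a compact Hausdorff space, let the data be continuous, and suppose that some $x$ satisfies every constraint strictly. Then dual pricing on $C(I)$ is equivalent to dual pricing on $\ell_\infty(I)$, and to (iv). If also $I$ is connected, $c\ne0$, and $c$ lies in the relative interior of $\operatorname{cone}\{a(i)\mid i\in I\}$, then it holds if and only if $b$ is in the range of $A$.*

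*Proof:* We can take $e=1$. Then (S) holds and $U+\mathbb Rd^*\subseteq C(I)\subseteq E=\ell_\infty(I)$, which proves the first claim. Under the additional assumptions, $\Gamma_0=\Gamma$ is connected and $T$ is nonempty and closed. So (iv) means $T=\Gamma$, in which case (v) gives $b=Ax^*$. Conversely, if $b$ is in the range of $A$, every representation of $c$ represents $z$, and $T=\Gamma$. □

We next pass from solid to order-convex spaces. Let $Y$ be an order-convex constraint space, let $x^\circ$ be any feasible point, and put

$$\sigma=Ax^\circ-b,\qquad J=Y_+-Y_+,\qquad L=\{x\mid Ax\in J\}.$$

The *reduced program* is $\inf\{c^Tx\mid x\in L,\ Ax\ge-\sigma\}$. In coordinates on $L$ it is again a semi-infinite linear program, possibly with no variables. Denote its value function by $OV_L$.

**Lemma 5** *The space $J$ is a solid constraint space for the reduced program, and*
$$OV(b+d)=c^Tx^\circ+OV_L(-\sigma+d)\quad\text{for }d\in J.$$
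*The optimal dual solutions of the reduced program on $J$ are the restrictions of the optimal dual solutions on $Y$. Dual pricing holds on $Y$ if and only if it holds for the reduced program on $J$.*

*Proof:* If $|h|\le|y_1-y_2|$ with $y_1,y_2\in Y_+$, then $0\le h^\pm\le y_1+y_2$, so $h\in J$. Thus $J$ is solid, and it contains $\sigma$.

The system $Ax\ge b+d$ is the same as $A(x-x^\circ)+\sigma-d\ge0$. When it holds, the left side lies in $Y_+\subseteq J$, so $x-x^\circ\in L$. This proves the formula.

Optimal solutions on $Y$ clearly restrict to optimal solutions on $J$. Conversely, an optimal $\psi$ on $J$ extends by $\psi(h+Ax)=\psi(h)+c^Tx$, which is well defined by the definition of $L$. Any further linear extension to $Y$ is positive because $Y_+=J_+$, and it takes the value $v$ at $b$. The last claim now follows from Lemma 1. □

For $Y=\widehat W$, a suitable choice of $x^\circ$ makes (S) automatic. Take $u=Ax-\tau b$ in the relative interior of the finite-dimensional cone $U_+$. Every element of $U_+$ is then bounded above by a multiple of $u$. Add $\lambda(A\bar x-b)$ to $u$, where $\bar x$ is feasible and $\lambda>|\tau|$, and divide by $\lambda+\tau$. This produces a feasible $x^\circ$ such that every element of $U_+$ is bounded above by a multiple of $\sigma=Ax^\circ-b$. Hence

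$$J=\{y\mid |y|\le\lambda\sigma\text{ for some }\lambda\ge0\}.$$

So $e=\sigma$ is a weight for the reduced program, and $J$ is its space $E$. The slack of the origin is identically $1$ on its set $\Gamma$, so the reduced program satisfies (S).

**Theorem 2** *Let $OV(b)$ be finite. Form $\Gamma_0$, $T$ and $d^*$ for the reduced program just described, with $d^*=0$ where $\sigma=0$. Strong duality holds on $\widehat W$, and the following are equivalent.*

*(i) Dual pricing holds on $\widehat W$.*

*(ii) The set $\Gamma_0\setminus T$ is closed.*

*(iii) $OV(b+\epsilon d^*)=OV(b)$ for some $\epsilon>0$.*

*(iv) There is $\delta>0$ such that, whenever $|d|\le\delta\sigma$,*
$$OV(b+d)=OV(b)+\max\{\psi(d)\mid\psi\text{ optimal on }\widehat W\}.$$

*If $b\in W$, these statements hold with $W$ in place of $\widehat W$.*

*Proof:* Strong duality follows from Lemmas 4, 3(a) and 5. Theorem 1 and Lemma 5 show that (i), (ii) and (iii) are equivalent. Since $\widehat W_+=J_+$, (iv) implies (i) by Lemma 1.

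Assume (i), and let $\delta_0$ be the radius given by Theorem 1(vi) for the reduced program. Choose $\delta\in(0,1)$ with $2\delta/(1-\delta)\le\delta_0$. For $|d|\le\delta\sigma$, put $g=(\delta\sigma-d)/(1-\delta)$. Then

$$0\le g\le\delta_0\sigma,\qquad b+d=\delta Ax^\circ+(1-\delta)(b-g).$$

By Lemma 5, some optimal $\psi$ on $\widehat W$ satisfies $OV(b-g)=\psi(b-g)$. Therefore $OV(b+d)=\psi(b+d)$, and weak duality gives (iv). □

**Remark 2** In [8, Theorem 6], every $d\in W$ must be examined, and the admissible $\epsilon$ may depend arbitrarily on $d$. Theorem 2 shows that one direction suffices, and that one radius then serves all directions with $|d|\le\sigma$. Up to scaling and adding an element of the range of $A$, these are all the directions in $\widehat W$.

## 3 Larger solid constraint spaces

We return to the original program and do not assume (S). Our necessary conditions come from the following lemma.

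**Lemma 6** *Suppose that dual pricing holds on a solid constraint space $Y$. For $j=1,\dots,l$ and $k\in\mathbb N$, let $i_j^k\in I$ and $\theta_j^k\ge0$ satisfy*
$$q(i_j^k)\to p_j,\qquad\sum_j\theta_j^kq(i_j^k)\to z\qquad(k\to\infty).$$
*Let $y\in Y$, and let $D$ be the set of $j$ for which $(|y|/e)(i_j^k)\to\infty$. Then $z\in\operatorname{cone}\{p_j\mid j\notin D\}$.*

*Proof:* Choose a decreasing sequence $\epsilon_k\in(0,1]$ with $\epsilon_k\sum_j\theta_j^k\to0$. Define

$$g(i)=e(i)\inf\{\epsilon_k\mid i=i_j^k\text{ for some }j\},$$

where an empty infimum is read as $1$. Then $0\le g\le e$, so $g\in Y_+$.

If $Ax\ge b-tg$ with $t>0$, then $s_x(q(i_j^k))\ge-t\epsilon_k$. Multiplying by $\theta_j^k$, summing over $j$ and letting $k\to\infty$ gives $c^Tx\ge v$. Thus $OV(b-tg)=v$ for all $t>0$. Lemma 1 now gives an optimal $\psi$ on $Y$ with $\psi(g)=0$.

Let $I_m=\{i_j^k\mid k\ge m,\ 1\le j\le l\}$. Outside $I_m$ we have $g\ge\epsilon_me$, so $\psi$ vanishes on each element of $E$ that is zero on $I_m$. Partition $I_m$ into sets $I_{m,j}\subseteq\{i_j^k\mid k\ge m\}$, and put $\mu_{m,j}=\psi(e\mathbf 1_{I_{m,j}})\in[0,\psi(e)]$. Since $z=(\psi(a^1),\dots,\psi(a^n),\psi(b))$, positivity gives

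$$\Big\|z-\sum_j\mu_{m,j}p_j\Big\|_\infty\le\psi(e)\sup_{j,\ k\ge m}\|q(i_j^k)-p_j\|_\infty\longrightarrow0.$$

It also gives $\mu_{m,j}\inf_{k\ge m}(|y|/e)(i_j^k)\le\psi(|y|)$, so $\mu_{m,j}\to0$ for $j\in D$. Passing to a subsequence along which all the $\mu_{m,j}$ converge finishes the proof. □

Define the solid constraint space

$$Y_{\max}=\{y\in\mathbb R^I\mid y\text{ is bounded at every point of }B\}.$$

**Theorem 3** *Let $OV(b)$ be finite and let $Y$ be a solid constraint space. Dual pricing holds on $Y$ if and only if it holds on $E$ and $Y\subseteq Y_{\max}$. Thus, if any solid constraint space has dual pricing, $Y_{\max}$ is the largest one.*

*Proof:* Suppose that dual pricing holds on $Y$. It then holds on $E\subseteq Y$. Let a basis $\theta$ use $p_1,\dots,p_l$, and suppose that $y\in Y$ is not bounded at $p_1$. Choose indices with $q(i_j^k)\to p_j$ and $(|y|/e)(i_1^k)\to\infty$. Lemma 6, with $\theta_j^k=\theta_{p_j}$, gives $z\in\operatorname{cone}\{p_2,\dots,p_l\}$. This contradicts linear independence, since $\theta_{p_1}>0$. Hence $Y\subseteq Y_{\max}$.

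Conversely, suppose that dual pricing holds on $E$. It is enough to prove it on $Y_{\max}$. A basis exists by Lemma 3(b). Let $g\in Y_{\max}$ be nonnegative, so that $\underline g$ is finite and nonnegative on $B$. Put

$$m=\inf\Big\{\sum\theta_p\underline g(p)\ \Big|\ \theta\text{ represents }z\text{ and is supported in }B\Big\}.$$

Every point of $B$ is used by such a representation. By Lemma 2(b), there is a linear function $\varphi$ on $\mathbb R^{n+1}$ with $\varphi\le\underline g$ on $B$ and $\varphi(z)=m$. Choose $\lambda>0$ with $|\varphi|<\lambda$ on $\Gamma$, and let $h=\min\{g,\lambda e\}\in E_+$. Then $\underline h=\min\{\underline g,\lambda\}\ge\varphi$ on $B$.

By Lemma 1, there are $t>0$ and an optimal $\psi$ on $E$ with $OV(b-th)=v-t\psi(h)$. Inequality (1) and $\underline h\le\underline g$ imply $\psi(h)\le m$. For the basis $\theta$ given by Lemma 3(b),

$$m=\sum\theta_p\varphi(p)\le\sum\theta_p\underline h(p)\le\psi(h)\le m.$$

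So $\psi(h)=m$, and at every point used by $\theta$ we have $\underline h=\varphi<\lambda$, whence $\underline g=\underline h$. Lemma 3(a) now gives an optimal $\psi'$ on $Y_{\max}$ with $\psi'(g)=m$. By weak duality and monotonicity,

$$v-tm\le OV(b-tg)\le OV(b-th)=v-tm.$$

Lemma 1 completes the proof. □

**Remark 3** Under (S), Theorems 1 and 3 decide every solid space: dual pricing holds on $Y$ exactly when $\Gamma_0\setminus T$ is closed and $Y\subseteq Y_{\max}$. By Lemma 5, they also decide every order-convex space whose reduced program satisfies (S).

For the classical spaces below, a complete answer is available without (S). Let $OV_F$ denote the optimal value when only the constraints indexed by $F\subseteq I$ are kept.

**Theorem 4** *Let $OV(b)$ be finite. Let $Y$ be $\mathbb R^I$, $c_0(I)$, or $\ell_r(I)$ with $1\le r<\infty$, and assume $U\subseteq Y$. Dual pricing holds on $Y$ if and only if there are a finite set $F\subseteq I$ and $\delta>0$ such that*

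$$OV(b-g)=OV_F(b-g)\quad\text{for all }g\in\mathbb R^I_+\text{ with }g\le\delta\text{ on }F. \tag{4}$$

*In that case it holds on every constraint space, with dual solutions supported in $F$.*

*Proof:* Suppose that (4) holds. Finite linear programs have dual pricing; this is also the case of finite $\Gamma$ in Theorem 1. Their dual solutions define functionals on all of $\mathbb R^I$. For any $g\ge0$ we have $tg\le\delta$ on $F$ when $t$ is small. Lemma 1 therefore gives dual pricing on every constraint space.

Now suppose that dual pricing holds on $Y$. Every sequence of distinct indices has a subsequence along which $|y|/e\to\infty$ for some $y\in Y$. This is clear for $\mathbb R^I$. In the other cases $e\in Y$, so we can choose a subsequence with $e(i_k)\le4^{-k}$, and set $y(i_k)=2^{-k}$ and $y=0$ elsewhere.

By Theorem 3, it follows that each $p\in B$ has a neighborhood containing $q(i)$ for only finitely many $i$. In particular, $q^{-1}(p)$ is finite and nonempty, and

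$$\underline g(p)=\min\{g(i)/e(i)\mid q(i)=p\}\quad\text{for }p\in B. \tag{5}$$

We claim that there are finitely many bases. A basis is determined by its support. If the claim fails, we can choose bases with distinct supports $\{p_1^k,\dots,p_l^k\}$ of equal size, such that each sequence $(p_j^k)_k$ converges and is either constant or injective. At least one of these sequences is injective. Write $p_j^k=q(i_j^k)$. After passing to subsequences and adding absolute values, one $y\in Y$ has $|y|/e\to\infty$ along all the injective sequences. By Lemma 6, $z$ lies in the cone of the constant points. These form a proper subset of the support of a basis, which is a contradiction.

Thus $F=q^{-1}(B)$ is finite. For $g\ge0$, let $m(g)$ be the minimum of $\sum\theta_p\underline g(p)$ over all bases. By (5), $m=\min_\nu\psi_\nu$ for finitely many optimal dual solutions $\psi_\nu$ supported in $F$.

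Regard $\mathbb R^F_+$ as a subset of $E_+$. It is the union of the polyhedral cones $K_\nu=\{g\in\mathbb R^F_+\mid m(g)=\psi_\nu(g)\}$. By Lemmas 1 and 3(b), every $g\in\mathbb R^F_+$ has a positive multiple satisfying

$$OV(b-g)\le v-m(g). \tag{6}$$

Choose finitely many nonzero generators of $K_\nu$, scaled to satisfy (6). Since $OV$ is convex and $m$ is linear on $K_\nu$, (6) holds on the convex hull of these generators and $0$. The generators are nonnegative, so this hull contains all sufficiently small elements of $K_\nu$. Hence there is $\delta>0$ such that (6) holds for all $g\in\mathbb R^F_+$ with $g\le\delta$.

Finally, if $g\in\mathbb R^I_+$ and $g\le\delta$ on $F$, then

$$OV(b-g)\le OV(b-g\mathbf 1_F)\le v-m(g)\le OV_F(b-g)\le OV(b-g).$$

The third inequality is weak duality for the finite program. This proves (4). □

## 4 The examples of Basu et al. [1] and further examples

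Examples 1–4 come from [1] and were analyzed on $W$ in [8]. We now decide them on all solid spaces, without computing any perturbed optimal value. In each of them the objective is $x_1$, and (S) holds with $x^\circ$ equal to three times the first unit vector.

**Example 1** ([1, Example 5.3]) The constraints are $x_1/i+x_2/i^2\ge1/i$ for $i\in\mathbb N$, and $v=1$. With $e(i)=1/i$ we have $q(i)=(1,1/i,1)$. Only the limit point can be used to represent $c=(1,0)$, so $\Gamma_0=T=B=\{(1,0,1)\}$. The only solid constraint space with dual pricing is therefore $E=Y_{\max}=\{y\mid\sup_i i|y(i)|<\infty\}$. This explains the failure on $\ell_2$ found in [1].

**Example 2** ([1, Example 5.10]) The constraints are
$$x_1\ge-1,\quad -x_2\ge-1,\quad -x_3\ge-1,\quad x_1+x_2\ge0,\quad x_1-x_2/i+x_3/i^2\ge0\ \ (i\ge5),$$
and $v=0$. With $e=1$ we find $T=\{(1,0,0,0)\}$. The identity
$$(1,-1/i,1/i^2)+\tfrac1i(1,1,0)+\tfrac1{i^2}(0,0,-1)=(1+1/i)\,c$$
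shows that $q(i)\in\Gamma_0\setminus T$ for $i\ge5$. These points converge to the point of $T$. Dual pricing thus fails on every solid constraint space.

**Example 3** ([1, Example 5.14]) The constraints are $x_1+x_2/(j+k)\ge-1/k^2$ for $j,k\in\mathbb N$, and $v=0$. With $e=1$, we have $T=\{(1,0,0)\}$ and $\Gamma_0\setminus T=\{(1,0,-1/k^2)\mid k\in\mathbb N\}$. The latter set is not closed, so dual pricing again fails on every solid constraint space.

**Example 4** ([1, Example 5.16]) The constraints are $x_1+x_2/i^2\ge2/i$ for $i\in\mathbb N$, and $v=0$. With $e=1$, we have $\Gamma_0=T=B=\{(1,0,0)\}$. Dual pricing holds on $\ell_\infty$ and on no larger solid space.

The next example shows that $Y_{\max}$ can exceed $W$, and that Theorem 3 has no analogue for arbitrary subspaces.

**Example 5** Minimize $x$ subject to $x\ge b(i)$ for $i\in\mathbb N$.

If $b$ is $0$ at odd indices and $-1$ at even indices, then $W=\ell_\infty$. With $e=1$, the set $\Gamma$ is finite and $B=\{(1,0)\}$. So dual pricing holds on $Y_{\max}$, which consists of all sequences that are bounded on the odd indices.

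Now let $b(i)=-1/i$. For $i\equiv0,1,2\pmod 3$, let $d_1(i)$ equal $1,-1,0$ and let $d_2(i)$ equal $1,-1,i^{-1/2}$, respectively. For $j=1,2$, real $\xi,\tau,\lambda$ and small $\epsilon>0$,
$$OV\big(b+\epsilon(\xi+\tau b+\lambda d_j)\big)=\epsilon(\xi+|\lambda|).$$
This value is priced by the limit along residue class $0$ or $1$. Hence dual pricing holds on both $U+\mathbb Rd_1$ and $U+\mathbb Rd_2$. However, $0<OV(b+\epsilon(d_2-d_1))\le\epsilon^2/4$ for all $\epsilon>0$. No constraint space containing both $d_1$ and $d_2$ has dual pricing, so there is no largest subspace with the property.

Finally, we show that (S) cannot be omitted from Theorem 1.

**Example 6** Minimize $x_1$ subject to the two families
$$x_1+sx_2\ge0,\qquad -x_1+2sx_2\ge-s^2\qquad(-1\le s\le1).$$
Only $x=0$ is feasible, so $v=0$. With $e=1$, the set $\Gamma$ consists of two disjoint arcs. The vectors $\alpha_p$ positively span $\mathbb R^2$, so $\Gamma_0=\Gamma$. The set $T$ is the first arc together with $(-1,0,0)$. Thus condition (iv) of Theorem 1 fails.

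Nevertheless, dual pricing holds on $E$. For $g\in E_+$, let $m$ be the minimum of $\sum\theta_p\underline g(p)$ over the representations of $c$ on the first arc. These have total weight one, so the minimum is attained by lower semicontinuity and Carathéodory's theorem. Lemma 3(a) gives an optimal $\psi$ with $\psi(g)=m$. If $m=0$, then $OV(b-g)=0$. If $m>0$, Lemma 2(b) gives $u$ with $u_1=-m$ and $\alpha_p^Tu\ge-\underline g(p)$ on the first arc. The second family holds whenever $x_1\le-x_2^2$, so $tu$ is feasible for $b-tg$ once $tu_2^2\le m$. Hence $OV(b-tg)=-t\psi(g)$ for small $t>0$.

Condition (vi) also fails. For $0<\eta<1$, let $g=(\eta-s)^+$ on the first family and $g=0$ on the second. Then $0\le g\le2$ and $\min_\psi\psi(g)=m=\eta$. The feasible set for $b-tg$ is compact. If $OV(b-tg)=-t\eta$ with $0<t\le1$, the first family near $s=0$ forces the optimal point to be $(-t\eta,t)$. The second family at $s=-t$ then requires $t\le\eta$. As $\eta$ is arbitrary, there is no uniform radius.

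Conversely, (iv) need not imply (i) without (S). Minimize $x_2$ subject to $x_1\cos s+x_2\sin s\ge0$ for $0\le s<2\pi$. Here $\Gamma_0=T=\Gamma$. The vector $z=(0,1,0)$ is a positive combination of the rows at $s=1/k$ and $s=\pi-1/k$, but not of their limits. By Lemma 6 with $y=0$, dual pricing fails on $E$.

## 5 Conclusions

For every semi-infinite linear program with finite optimal value, dual pricing on $\widehat W$ is equivalent to the closedness of one finite-dimensional set. It can be tested with one perturbation, and it comes with a uniform radius. For $b\in W$, this strengthens the characterization in [8]. Among solid spaces, dual pricing either fails everywhere or holds exactly on the constraint spaces contained in $Y_{\max}$. On $c_0$, $\ell_r$ ($r<\infty$) and $\mathbb R^I$, it means that the program has the same optimal values as a finite subprogram under small relaxations.

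One case remains open. When (S) fails, we have no general criterion in terms of the data for dual pricing on $E$ itself. Example 6 shows that such a criterion cannot be the closedness of $\Gamma_0\setminus T$ and cannot imply a uniform radius.

## References

[1] A. Basu, K. Martin and C. T. Ryan, *Strong duality and sensitivity analysis in semi-infinite linear programming*, Math. Program. 161 (2017), 451–485. Example numbers refer to arXiv:1510.07531.

[2] A. Charnes, W. W. Cooper and K. O. Kortanek, *On representations of semi-infinite programs which have no duality gaps*, Management Sci. 12 (1965), 113–121.

[3] M. D. Contreras, R. Payá and W. Werner, *C\*-algebras that are I-rings*, J. Math. Anal. Appl. 198 (1996), 227–236.

[4] M. A. Goberna and M. A. López, *Linear Semi-Infinite Optimization*, Wiley, 1998.

[5] M. A. Goberna, T. Terlaky and M. I. Todorov, *Sensitivity analysis in linear semi-infinite programming via partitions*, Math. Oper. Res. 35 (2010), 14–26.

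[6] A. J. Goldman and A. W. Tucker, *Theory of linear programming*, in Linear Inequalities and Related Systems, Princeton University Press, 1956, 53–97.

[7] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[8] Q. Zhang, *Strong duality and dual pricing properties in semi-infinite linear programming: a non-Fourier-Motzkin elimination approach*, Optimization Online, February 2016.
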